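\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Hankel singular value assignment for reachable DAE systems: A degree-theoretic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstraction of a difference algebraic equation (DAE) system can be computed by passing to a driving variable representation, stabilizing it with a state feedback and applying balanced truncation. The DAE does not determine the feedback, so we ask which Hankel singular values this procedure can produce. For a reachable linear DAE with $n$ states, we prove that every strictly decreasing list of $n$ positive numbers occurs, for a suitable gain and scaling of the driving variable, if and only if the DAE has a trajectory of period two with nonzero output. Otherwise the largest value never exceeds the sum of the others. For reachable continuous-time state space systems no scaling is needed: state feedback alone assigns every such list if and only if some equilibrium has nonzero output. Both results allow any number of inputs and outputs. Finally, we consider single-input DAEs that satisfy the period-two condition and cannot be brought to order $m$ by cancelling zeros in the closed unit disc. Over all gains with closed-loop spectral radius at most $\lambda$, the best relative $H_\infty$ error of an order-$m$ model is of exact order $(1-\lambda)^m$.
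\end{abstract}

\section{Introduction}
In hierarchical control, a controller is designed for a small abstract model and then refined to the concrete plant~\cite{gp}. Chen~\cite{chen} carries this scheme over to discrete-time DAE systems; see also~\cite{chaw}. The DAE is rewritten as a driving variable (DV) system, which is in state space form. To obtain an abstraction, \cite[Sec.~V-C]{chen} stabilizes the DV system with a gain $K$ and reduces the result by balanced truncation.

The order and the accuracy of a balanced truncation are read from the Hankel singular values~\cite{glover,antoulas}. However, a DAE determines its DV system only up to a state feedback and a change of basis for the driving variable. The stabilized system is thus one of many representations of the same DAE. This raises the question of how much its Hankel singular values say about the DAE, and how much about $K$.

Two lines of earlier work are close to this question. The first asks what state feedback can assign. Answers are known for the poles~\cite{wonham}, the state covariance~\cite{hotz} and the singular values of the matrix $A+BK$~\cite{martin}. Hankel singular values involve both Gramians, and both move with $K$. The second line concerns inverse problems for Hankel operators. Ober~\cite{ober} parametrizes the systems with given Hankel singular values, and infinite-dimensional inverse problems are solved in~\cite{mpt,gg}. In those works the system is not confined to the feedback class of a given plant. The variant with prescribed poles is discussed in~\cite{wunderlich}, whereas feedback leaves the poles free and fixes the zeros. Reduction of normalized coprime factors~\cite{meyer} avoids the ambiguity by selecting one particular gain. To our knowledge, it has not been determined when feedback can assign the Hankel singular values freely.

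In this paper, we settle this for strictly decreasing positive lists and reachable systems. The only obstruction is that the transfer matrix vanishes at both $z=1$ and $z=-1$, or at $s=0$ in continuous time. In continuous time the gain alone assigns the list. In discrete time it assigns every sufficiently large multiple of the list, and the factor is absorbed by the driving variable. The conclusion is similar in spirit to the theorem that any nonincreasing convergence curve is possible for GMRES~\cite{gps}. For single-input DAEs, we then determine up to constants how much accuracy the gain can provide when the closed loop must decay at a given rate.

Section II states the problems. Section III solves an inverse problem with a prescribed numerator, and Section IV derives the assignment theorems from it. Section V treats a prescribed decay rate and Section VI concludes. The proofs are collected in the Appendix.

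\subsection*{Notation}
\begin{itemize}
\item All systems are real. $\|\cdot\|$ is the Euclidean or the induced norm, $\|\cdot\|_\infty$ is the $H_\infty$ norm, and $|\cdot|_{\max}$ is the maximum norm on $\R^n$.
\item $\cW=\{\sigma\in\R^n\mid \sigma_1>\dots>\sigma_n>0\}$.
\item $\cH$ is the set of monic Hurwitz polynomials $D(s)=\sum_{j=0}^n d_js^j$, regarded as an open subset of $\R^n$. Their coefficients are positive.
\item For a monic $D$ of degree $n$, the companion matrix $J_D$ has ones on the superdiagonal and last row $-(d_0,\dots,d_{n-1})$.
\item $e_a$ is a standard basis vector and $\one$ is a vector of ones. For $\cI\subseteq\{1,\dots,n\}$, $\Gamma_\cI$ is a principal submatrix of $\Gamma$, and $\xi_\cI=\prod_{i\in\cI}\xi_i$.
\item $f\lesssim g$ means $f\le cg$ for a constant $c>0$. Each proof says what $c$ may depend on.
\end{itemize}

\section{Framework \& Problem statement}
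\noindent We first recall DV representations and Hankel singular values, and then formulate two problems.

\subsection{DAE \& DV systems}
Let
\begin{equation}\label{dae}
\Sigma:\left\{\begin{aligned}Ex(t+1)&=Ax(t)+Bu(t),\\ y(t)&=Cx(t),\qquad t\in\mathbb{N}_0,\end{aligned}\right.
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^p$ and $y(t)\in\R^k$. As in~\cite{chen}, we assume throughout that the pencil is regular, that $\rank B=p$ and that $\Sigma$ is reachable. Reachability means~\cite{dai} that $[E\ \ B]$ and $[zE-A\ \ B]$, $z\in\mathbb{C}$, have rank $n$. A trajectory has \emph{period two} if $(x,u)(t+2)=(x,u)(t)$ for all $t$. Constant trajectories are included.

\begin{defn}
\textit{A DV representation of $\Sigma$ is a system
\begin{equation}\nonumber
\begin{aligned}
x(t+1)&=A_dx(t)+B_dv(t),\\
u(t)&=C_ux(t)+D_uv(t),\qquad y(t)=Cx(t),
\end{aligned}
\end{equation}
such that $EA_d-BC_u=A$ and the columns of $\begin{bsmallmatrix}B_d\\D_u\end{bsmallmatrix}$ form a basis of $\ker[E\ \ {-B}]$. It is stable if $A_d$ has spectral radius less than one.}
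\end{defn}

Every DV representation generates exactly the trajectories of $\Sigma$~\cite{chen}. We fix one of them. By the definition, the others are
$$(A_d+B_dK,\ B_dR,\ C_u+D_uK,\ D_uR),$$
with $K$ arbitrary and $R$ invertible. Following~\cite{chen}, we regard $y$ as the output. The transfer matrix is then $G_KR$, where
$$G_K(z)=C(zI-A_d-B_dK)^{-1}B_d .$$

\begin{lem}\label{dv}
\textit{The pair $(A_d,B_d)$ is reachable and $\rank B_d=p$. If $K$ is stabilizing, then $\Sigma$ has a trajectory of period two with nonzero output if and only if $G_K(1)\ne0$ or $G_K(-1)\neq0$.}
\end{lem}

\subsection{Hankel singular values}
Consider a stable system with $n$ states, transfer matrix $G$ and Gramians $P,Q$. Its Hankel singular values $\sigma(G)=(\sigma_1,\dots,\sigma_n)$ are the square roots of the eigenvalues of $PQ$, in nonincreasing order. The nonzero ones are the nonzero singular values of the Hankel operator of $G$. We use the following standard facts~\cite{glover,antoulas}.
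\begin{itemize}
\item[H1.] The number of nonzero $\sigma_i$ is the McMillan degree, and $|\sigma_i(G)-\sigma_i(\tilde G)|\le\|G-\tilde G\|_\infty$.
\item[H2.] The substitution $z=(1+s)/(1-s)$ between discrete and continuous time preserves the $\sigma_i$.
\item[H3.] In continuous time, $G$ has a minimal balanced realization, in which both Gramians equal the diagonal matrix of the nonzero $\sigma_i$. If these are distinct, it is unique up to the signs of the states.
\item[H4.] In continuous time, $\|G-G(\infty)\|_\infty\le2\sum_i\sigma_i$. If $\sigma_m>\sigma_{m+1}$, the balanced truncation $G_m$ of order $m$ is stable, $G_m(\infty)=G(\infty)$ and $\|G-G_m\|_\infty\le2\sum_{i>m}\sigma_i$.
\end{itemize}

\subsection{Problem statement}
\begin{problem}\label{p1}
\textit{(Assignment). Characterize the systems $\Sigma$ for which every $\sigma\in\cW$ is the list of Hankel singular values of a stable DV representation.}
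\end{problem}

The gain in~\cite{chen} is computed from an inequality
\begin{equation}\label{lmi}
(A_d+B_dK)^TM(A_d+B_dK)\le\lambda^2M,\qquad M>0,
\end{equation}
which bounds the closed-loop spectral radius by $\lambda\in(0,1)$. This suggests a quantitative question.

\begin{problem}\label{p2}
\textit{(Reduction at a given decay rate). For $p=1$, find the dependence on $\lambda$ of
$$\eta_m(\lambda)=\inf\frac{\|G_K-G_a\|_\infty}{\|G_K\|_\infty}.$$
Here $K$ ranges over the gains for which $A_d+B_dK$ has spectral radius at most $\lambda$, and $G_a$ ranges over the stable proper transfer matrices of degree at most $m$.}
\end{problem}

\section{Balanced forms, Estimates \& Degree}
\noindent This section is in continuous time. For a reachable single-input system, feedback fixes the numerator $N$ and makes the denominator $D$ arbitrary. We therefore study the continuous map
$$\Phi_N:\cH\to\R^n,\qquad \Phi_N(D)=\sigma(N/D),$$
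where $N\in\R[s]^k$ has degree less than $n$.

\subsection{Balanced single-input systems}
Given $\sigma\in\cW$ and a matrix $U=[g_1\ \cdots\ g_n]\in\R^{k\times n}$ with unit columns, define $\Gamma\in\R^{n\times n}$ by
\begin{equation}\label{gamma}
\Gamma_{ii}=\frac1{2\sigma_i},\qquad
\Gamma_{ij}=\frac{\sigma_j-\sigma_i\,g_i^Tg_j}{\sigma_j^2-\sigma_i^2}\quad(i\ne j).
\end{equation}
The first part of the next lemma adapts an argument of Pernebo and Silverman~\cite{ps}. The second is the classical balanced parametrization, see~\cite{ober}.

\begin{lem}\label{bal}
\textit{Let $\sigma\in\cW$.\\
1. The matrix $\Gamma_\cI+sY$ is nonsingular for every nonempty $\cI$, every real diagonal $Y\ge0$ and every $s$ with $\re s\ge0$.\\
2. The formula
\begin{equation}\label{form}
G(s)=U(sI+\Xi\Gamma)^{-1}\Xi\one,\qquad \Xi=\diag(\xi),
\end{equation}
gives a bijection from the pairs $(U,\xi)$ with $\xi\in(0,\infty)^n$ to the stable strictly proper $k\times1$ transfer matrices of degree $n$ with $\sigma(G)=\sigma$.}
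\end{lem}

Separated Hankel singular values restrict the denominator, by estimates that are uniform in the numerator.

\begin{lem}\label{est}
\textit{For every compact $\cK\subset\cW$ there is $\gamma>0$, depending only on $\cK$ and $k$, such that $\Phi_N(D)\in\cK$ implies:\\
1. $|D(s)|\ge\gamma D(|s|)$ for $\re s\ge0$;\\
2. $|D(s)|\ge\gamma\|N(s)\|$ for $\re s\ge0$;\\
3. for some $r>0$, we have $d_j\le r^{n-j}/\gamma$ for all $j$, and $\max_{r\le s\le 2r}\|N(s)\|/D(s)\ge\gamma$.}
\end{lem}

\subsection{Prescribing the numerator}
The next proposition is the core of the paper. It shows that a numerator with $N(0)\neq0$ and a list in $\cW$ can be prescribed independently, and that solvability persists under perturbations.

\begin{prop}\label{deg}
\textit{Let $N(0)\ne0$ and $\sigma\in\cW$. Choose $\delta>0$ such that $\cK=\{\sigma'\mid |\sigma'-\sigma|_{\max}\le\delta\}$ lies in $\cW$. Then $\Phi_N^{-1}(\cK)$ is compact, and every continuous map $\Psi:\Phi_N^{-1}(\cK)\to\R^n$ with $|\Psi-\Phi_N|_{\max}<\delta$ takes the value $\sigma$. In particular, $\sigma(N/D)=\sigma$ for some $D\in\cH$.}
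\end{prop}

We prove this by showing that the Brouwer degree of $\Phi_N$ over $\cW$ is odd. In the coordinates (\ref{form}), the problem becomes a system of multi-affine equations. We deform it into a system whose solutions can be counted modulo two, one variable at a time.

\subsection{An obstruction}
The following consequence of H4 shows that the hypothesis $N(0)\neq0$ is needed.

\begin{lem}\label{obs}
\textit{If a stable proper transfer matrix $G$ of degree at most $n$ has $\sigma_1>\sigma_2+\dots+\sigma_n$, then $G(0)\ne G(\infty)$.}
\end{lem}

\section{Hankel singular value assignment}
\noindent We now allow several inputs. The idea is to choose feedbacks under which the closed loop is close to a single-input system, and then to apply Proposition~\ref{deg}.

\subsection{A weighted chain form}
We join the Brunovsk\'y chains~\cite{brunovsky} into one, as in Heymann's reduction to a single input~\cite{heymann}, and keep the coupling gains as parameters.

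\begin{lem}\label{chain}
\textit{Let $(A,B)$ be a reachable pair with $\rank B=p$, and suppose that $Ax\in\im B$ and $Cx\ne0$ for some $x$. Then there are integers $0=n_0<n_1<\dots<n_p=n$, an invertible $V\in\R^{p\times p}$ and vectors $c_1\neq0,c_2,\dots,c_n\in\R^k$ with the following property. For all positive $L_1=1,L_2,\dots,L_p$ and every monic $D$ of degree $n$, there is $K$ such that $(A+BK,B,C)$ is similar to
\begin{equation}\label{chainform}
\Big(J_D,\ [L_1e_{n_1}\ \cdots\ L_pe_{n_p}]V,\ \Big[\tfrac{c_1}{L_{i(1)}}\ \cdots\ \tfrac{c_n}{L_{i(n)}}\Big]\Big).
\end{equation}
Here $i(a)$ is defined by $n_{i(a)-1}<a\le n_{i(a)}$. The similarity does not depend on $D$, and $K$ is affine in $D$.}
\end{lem}

\subsection{Assignment in continuous time}
\begin{thm}\label{ct}
\textit{Let $\dot x=Ax+Bv$, $y=Cx$ be reachable, with $n$ states and $B$ of full column rank. The following are equivalent.\\
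1. There are $x,v$ with $Ax+Bv=0$ and $Cx\neq0$.\\
2. For every $\sigma\in\cW$ there is $K$ such that $A+BK$ is Hurwitz and $(A+BK,B,C)$ has Hankel singular values $\sigma$.\\
3. For some stabilizing $K$, the Hankel singular values satisfy $\sigma_1>\sigma_2+\dots+\sigma_n$.}
\end{thm}

The matrices $B$ and $C$ are left unchanged. The zeros away from the origin are unrestricted and may lie in the closed right half plane.

\subsection{Main result: assignment for DAEs}
In discrete time we have $\sigma_1(G_K)\ge\|CB_d\|$ for all stabilizing $K$, so in general the gain alone cannot assign small lists. With this adjustment, Problem~\ref{p1} has the following solution.

\begin{thm}\label{main}
\textit{For the reachable DAE system (\ref{dae}), the following are equivalent.\\
1. $\Sigma$ has a trajectory of period two with nonzero output.\\
2. For every $\sigma\in\cW$ there is $\alpha_0>0$ such that, for each $\alpha\ge\alpha_0$, some stabilizing $K$ gives $\sigma(G_K)=\alpha\sigma$.\\
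3. Every $\sigma\in\cW$ is the list of Hankel singular values of some stable DV representation of $\Sigma$.\\
4. Some stable DV representation has $\sigma_1>\sigma_2+\dots+\sigma_n$.}
\end{thm}

Under condition 1, the same DAE thus has representations with an arbitrarily large gap after any chosen $\sigma_m$, and others with $\sigma_n/\sigma_1$ arbitrarily close to one. Reducing $u$ together with $y$, as in coprime factor reduction, does not remove this freedom.

\begin{cor}\label{manifest}
\textit{Suppose that $\begin{bsmallmatrix}E-A\\C\end{bsmallmatrix}$ has rank $n$, as it does when $\Sigma$ is observable. If $(u,y)$ is taken as the output of the DV representations, then statements 2 and 3 of Theorem~\ref{main} always hold.}
\end{cor}

\begin{exmp}
The anti-causal system $y(t)=u(t+2)-u(t)$ has the reachable realization
$$x_2(t+1)=x_1(t),\quad x_3(t+1)=x_2(t),\quad 0=x_3(t)-u(t),$$
with $y=x_1-x_3$. Every trajectory of period two has zero output. Hence $\sigma_1\le\sigma_2+\sigma_3$ in every stable DV representation.
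\end{exmp}

\begin{exmp}
Repeated values cannot be allowed in Theorem~\ref{main}. Take $E=I$ and a minimal realization of $z/(z^2-1)$, with $v=u$. Then $G_K=z/D$ and condition 1 holds. For stabilizing $K$, the infinite Hankel matrix of $G_K$ is symmetric, with trace
$$\tfrac12\big(G_K(1)-G_K(-1)\big)=\tfrac1{2D(1)}+\tfrac1{2D(-1)}>0.$$
If $\sigma_1=\sigma_2$, it therefore acts as $\sigma_1I$ on its two-dimensional range. Put $F=A+BK$. The cross Gramian $Z=\sum_{j\ge0}F^jBCF^j$ is similar to this restriction, so $Z=\sigma_1I$. Then $BC=Z-FZF=\sigma_1(I-F^2)$ has rank two, which is impossible.
\end{exmp}

\section{Model reduction at a given decay rate}
\noindent The gains constructed for Theorem~\ref{main} place the poles near $1$ or $-1$. We now show that, with one input, a small relative error requires either slow poles or a cancellation.

Let $p=1$ and $C\ne0$. Then $G_K=N/D$, where $N\neq0$ does not depend on $K$ and $D$ is the closed-loop characteristic polynomial. Let $n_s$ be the number of common zeros of the entries of $N$ in the closed unit disc, counted with multiplicity.

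\begin{thm}\label{rate}
\textit{Let $p=1$, $C\neq0$ and $1\le m<n-n_s$. There is $\kappa_1>0$ such that
$$\eta_m(\lambda)\ge\kappa_1(1-\lambda)^m\qquad\text{for all }\lambda\in(0,1).$$
If $\Sigma$ has a trajectory of period two with nonzero output, there is also $\kappa_2$ such that $\eta_m(\lambda)\le\kappa_2(1-\lambda)^m$ for all $\lambda\in(0,1)$. Both constants depend only on $\Sigma$ and $m$.}
\end{thm}

Thus a gain satisfying (\ref{lmi}) admits an order-$m$ model of relative error $\eta$ only if $1/(1-\lambda)\ge(\kappa_1/\eta)^{1/m}$. The factor $1/(1-\lambda)$ also enters the simulation function of~\cite{chen}. Note that Theorem~\ref{rate} compares two systems driven by the same signal. It does not bound the precision attainable with other interfaces.

\begin{exmp}
The DAE reduced in~\cite[Example~5]{chen} is given by
$$E=\begin{bsmallmatrix}1&0&0\\0&0&1\\0&0&0\end{bsmallmatrix},\
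A=\begin{bsmallmatrix}-1&0&0\\0&1&0\\0&0&1\end{bsmallmatrix},\
B=\begin{bsmallmatrix}1\\1\\1\end{bsmallmatrix},\
C^T=\begin{bsmallmatrix}0.1\\0.2\\0.5\end{bsmallmatrix}.$$
The constant trajectory $x=(1,-4,-2)^T$, $u=2$ has output $-1.7$. By Theorem~\ref{main}, every triple $\sigma_1>\sigma_2>\sigma_3>0$ occurs. With $v(t)=-x_2(t+1)$, the numerator is $-(0.2z^2+0.9z+0.6)$. Its zeros are $(-9\pm\sqrt{33})/4$, so $n_s=1$. Hence $\eta_1(\lambda)$ is of exact order $1-\lambda$. Cancelling the stable zero gives $\eta_2(\lambda)=0$ for $\lambda\ge0.82$.
\end{exmp}

\section{Conclusions}
\noindent We characterized the reachable DAE systems whose stable DV representations realize every strictly decreasing positive list of Hankel singular values, and proved the corresponding feedback assignment theorem in continuous time. For such systems, the decay of these values indicates a small abstraction only relative to a stated choice of gain. For single-input DAEs, Theorem~\ref{rate} shows what a bound on the spectral radius still implies.

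The degree argument proves existence and does not supply an efficient algorithm for the gain. Finding one, and describing the assignable lists when the period-two condition fails, are left open.

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{dv}}
\begin{proof}
If $B_dv=0$, then $BD_uv=EB_dv=0$. So $D_uv=0$, and hence $v=0$.

Next suppose that $w^*B_d=0$ and $w^*A_d=zw^*$. The row $[w^*\ \ 0]$ annihilates $\ker[E\ \ {-B}]$, so $w^*=f^*E$ and $f^*B=0$ for some $f$. Then
$$zf^*E=f^*EA_d=f^*(A+BC_u)=f^*A.$$
Reachability of $\Sigma$ gives $f=0$ and thus $w=0$. By the Hautus test, $(A_d,B_d)$ is reachable.

A trajectory of period two is the sum of two trajectories of the form $\zeta^t(x_0,u_0)$, one for each $\zeta=\pm1$. Such a trajectory through $x_0$ exists if and only if $(\zeta I-A_d-B_dK)x_0\in\im B_d$. The corresponding outputs $Cx_0$ form $\im G_K(\zeta)$.
\end{proof}

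\subsection{Proof of Lemma \ref{bal}}
\begin{proof}
Put $S=\diag(\sigma)$. Definition (\ref{gamma}) is equivalent to
\begin{equation}\label{lyap}
\Gamma S+S\Gamma^T=\one\one^T,\qquad \Gamma^TS+S\Gamma=U^TU.
\end{equation}

1. A principal submatrix of $\Gamma$ is again of the form (\ref{gamma}), so it suffices to treat $M=\Gamma+sY$. By (\ref{lyap}), both $\Pi_1=MS+SM^*$ and $\Pi_2=M^*S+SM$ are positive semidefinite. Let $Mf=0$. Then $f^*\Pi_2f=0$, so $0=\Pi_2f=M^*Sf$. It follows that $(Sf)^*\Pi_1Sf=0$, so $0=\Pi_1Sf=MS^2f$. Thus $\ker M$ is invariant under $S^2$, whose diagonal entries are distinct. If $\ker M$ were nonzero, it would contain some $e_i$. This contradicts $\re M_{ii}>0$.

2. Part 1 with $Y=\Xi^{-1}$ shows that $-\Xi\Gamma$ is Hurwitz. By (\ref{lyap}), both Gramians of
\begin{equation}\label{balreal}
(-\Xi^{1/2}\Gamma\Xi^{1/2},\ \Xi^{1/2}\one,\ U\Xi^{1/2})
\end{equation}
equal $S$. This triple realizes (\ref{form}).

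Conversely, let $(F,b,[c_1\ \cdots\ c_n])$ be stable with both Gramians equal to $S$. The two Lyapunov equations give
\begin{align*}
2\sigma_iF_{ii}&=-b_i^2=-\|c_i\|^2,\\
(\sigma_j^2-\sigma_i^2)F_{ij}&=-\sigma_jb_ib_j+\sigma_ic_i^Tc_j .
\end{align*}
If $b_i=0$, then row $i$ of $F$ vanishes, contrary to stability. We may therefore choose the signs of the states so that all $b_i>0$. The realization is then (\ref{balreal}), with $\xi_i=b_i^2$ and $g_i=c_i/b_i$. By H3, these data exist and are unique for each $G$.
\end{proof}

\subsection{Proof of Lemma \ref{est}}
\begin{proof}
Constants depend only on $\cK$ and $k$. Statement 2 follows from H4.

Since $G=N/D$ has degree $n$, it has the form (\ref{form}), and
\begin{equation}\label{den}
D(s)=\det(sI+\Xi\Gamma)=\sum_\cI \xi_\cI\det\Gamma_\cI\; s^{n-|\cI|}.
\end{equation}
The pair $(\sigma,U)$ lies in a compact set on which $\Gamma$ is continuous. With $r=\max_i\xi_i$, we obtain $d_j\lesssim r^{n-j}$ and $D(|s|)\lesssim\prod_i(|s|+\xi_i)$.

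Statement 1 is trivial at $s=0$. For $s\neq0$, put $\omega=s/|s|$, $\theta_i=\xi_i/(|s|+\xi_i)$ and $\Theta=\diag(\theta)$. Then
$$\frac{D(s)}{\prod_i(|s|+\xi_i)}=\det\big(\omega(I-\Theta)+\Theta\Gamma\big).$$
The right side is nonzero for all $\theta$ in the closed cube $[0,1]^n$ and all $|\omega|=1$ with $\re\omega\ge0$. To see this, expand along the rows with $\theta_i=0$, divide each other row by $\theta_i$, and apply Lemma~\ref{bal}.1. By compactness its modulus has a positive lower bound. This proves statement 1.

Finally, $G(rs)=U(sI+\bar\Xi\Gamma)^{-1}\bar\Xi\one$ with $\bar\Xi=\Xi/r$. Let $\bar\Xi$ range over the compact set of nonnegative diagonal matrices with largest entry one. By Lemma~\ref{bal}.1, the expression is continuous in $(\sigma,U,\bar\Xi)$ and $s\in[1,2]$. It equals (\ref{form}) for the data restricted to the support of $\bar\Xi$. So it has positive degree and does not vanish identically on $[1,2]$. By compactness, its maximal norm on $[1,2]$ has a positive lower bound. This proves statement 3.
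\end{proof}

\subsection{Proof of Proposition \ref{deg}}
\begin{proof}
We use the following properties of the Brouwer degree~\cite[Ch.~1]{deimling}. It is defined for a continuous map from an open subset of $\R^n$ to $\R^n$, at any value with compact preimage. It is invariant under deformations of the map and the value whose total solution set is compact. If it is nonzero, the value is attained. At a regular value, its parity is that of the number of preimages.

\emph{Step 1: compactness.} Let $N$ range over a compact set of numerators with $N(0)\ne0$, and let $\Phi_N(D)$ range over a compact subset of $\cW$. For real $s>0$ we have $D(s)\ge s^n$, so $\|N(s)\|/D(s)\to0$ uniformly as $s\to\infty$. By Lemma~\ref{est}.3, $r$ is bounded, and so are the coefficients of $D$. Moreover,
$$|D(s)|\ge\gamma D(0)\ge\gamma^2\|N(0)\|\qquad(\re s\ge0),$$
so every limit of such polynomials is Hurwitz. The pairs $(N,D)$ therefore form a compact set.

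Hence the degree of $\Phi_N$ at $\sigma$ is defined, and it is constant along paths with $N(0)\neq0$ and $\sigma\in\cW$. We can join $N$ to the constant $N(0)$ by a segment, and $\Phi_{N(0)}=\Phi_{\|N(0)\|}$. Since $\cW$ is convex, the degree is the same for all $k$, $N$ and $\sigma$. To find its parity, we take $k=1$, $N(0)>0$ and
\begin{equation}\label{super}
\sigma_i>\sigma_{i+1}+\dots+\sigma_n\qquad\text{for all }i.
\end{equation}

\emph{Step 2: multi-affine equations.} Now $U=g^T$ with $g\in\{\pm1\}^n$. Put $\mu_i=g_i\sigma_i$ and $\Lambda=\diag(\mu)$. Then (\ref{gamma}) reads $\Gamma_{ij}=g_j/(\mu_i+\mu_j)$, that is, $\Lambda\Gamma+\Gamma\Lambda=\one g^T$. Multiplying by $\Gamma^{-1}$ and taking traces gives $g^T\Gamma^{-1}\one=2\sum_i\mu_i$. The same holds for every principal submatrix. The numerator of (\ref{form}) is
$$\det\big(sI+\Xi(\Gamma+\one g^T)\big)-\det(sI+\Xi\Gamma).$$
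Expanding as in (\ref{den}), we find that it equals
\begin{equation}\label{num}
F_{g,\sigma}(\xi)=\sum_{\cI\ne\emptyset}a_\cI\,\xi_\cI\,s^{n-|\cI|},\quad
a_\cI=2\det\Gamma_\cI\sum_{i\in\cI}\mu_i .
\end{equation}
By Lemma~\ref{bal}.2, the solutions $D$ of $\Phi_N(D)=\sigma$ correspond bijectively to the pairs $(g,\xi)$ with $\xi\in(0,\infty)^n$ and $F_{g,\sigma}(\xi)=N$.

Since $-\Gamma_\cI$ is Hurwitz, $\det\Gamma_\cI>0$. By (\ref{super}), the sign of $a_\cI$ is $g_{\min\cI}$. Move each $a_\cI$ linearly to $g_{\min\cI}$, and call the resulting map $F_g^0$. No coefficient vanishes on the way.

We claim that the solutions $\xi$ stay in a compact subset of $(0,\infty)^n$. The argument is the one used for the multiplicative inverse eigenvalue problem~\cite{friedland}. Suppose that $\|\xi\|\to\infty$ along a sequence of solutions. Pass to a subsequence on which the coefficients converge and $\xi/\|\xi\|\to\bar\xi$, and let $\cI$ be the support of $\bar\xi$. Divide the equation for the coefficient of $s^{n-|\cI|}$ by $\|\xi\|^{|\cI|}$. In the limit we get $a_\cI\bar\xi_\cI=0$, a contradiction. So $\xi$ is bounded. The equation $a_{\{1,\dots,n\}}\prod_i\xi_i=N(0)$ then bounds each $\xi_i$ away from zero. Consequently, $F_{g,\sigma}$ and $F_g^0$ have the same degree at $N$.

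\emph{Step 3: counting.} Define
$$\pi_j(\tau)=\sum_{\emptyset\ne\cI\subseteq\{1,\dots,j\}}g_{\min\cI}\,\xi_\cI\,\tau^{|\cI|}.$$
The equation $F_g^0(\xi)=N$ says that $\pi_n(\tau)=\tau^nN(1/\tau)$. Separating the sets that contain $j$ gives
\begin{equation}\label{rec}
\pi_j+g_j=(1+\xi_j\tau)(\pi_{j-1}+g_j).
\end{equation}
We claim that, for almost every polynomial $\pi$ of degree $j$ with $\pi(0)=0$, the equation $\pi_j=\pi$ has an odd number of solutions in $\{\pm1\}^j\times(0,\infty)^j$.

For $j=1$ there is exactly one solution. Let $j>1$. By (\ref{rec}), $1+\xi_j\tau$ must divide $\pi+g_j$. The pairs $(g_j,\xi_j)$ with this property correspond bijectively to the negative roots $-1/\xi_j$ of $\pi^2-1$. For almost every $\pi$ these roots are simple, because the discriminant of $\pi^2-1$ is nonzero at $\pi=\tau^j$. Their number is then odd, since $\pi^2-1$ equals $-1$ at zero and tends to $+\infty$ at $-\infty$.

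Through (\ref{rec}), each such pair determines a polynomial $\pi_{j-1}$ of degree $j-1$ that vanishes at zero. Consider the $\pi$ for which one of these polynomials is exceptional. They lie in the images of (a null set)$\,\times(0,\infty)$ under two polynomial maps $\R^j\to\R^j$, and so form a null set. For almost every $\pi$, the number of solutions is therefore a sum of an odd number of odd numbers. This proves the claim.

\emph{Step 4: conclusion.} The map $(N,D)\mapsto(N,\Phi_N(D))$ is smooth where $\Phi_N(D)\in\cW$, because the eigenvalues of $PQ$ are then simple and positive. The maps $(\xi,\sigma)\mapsto(F_{g,\sigma}(\xi),\sigma)$ and $F_g^0$ are smooth as well. By Sard's theorem, we can choose $(N,\sigma)$ with $N(0)>0$ and (\ref{super}) such that $\sigma$ is a regular value of $\Phi_N$, $N$ is a regular value of all $F_{g,\sigma}$ and $F_g^0$, and Step 3 applies. Modulo two,
$$\#\Phi_N^{-1}(\sigma)=\sum_g\#F_{g,\sigma}^{-1}(N)\equiv\sum_g\#(F_g^0)^{-1}(N)\equiv1.$$
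So the degree is odd.

Return to the data of the proposition, and let $\Omega$ be the preimage under $\Phi_N$ of the interior of $\cK$. Its closure lies in the compact set $\Phi_N^{-1}(\cK)$, and $|\Phi_N-\sigma|_{\max}=\delta$ on $\partial\Omega$. The linear homotopy from $\Phi_N$ to $\Psi$ therefore avoids $\sigma$ on $\partial\Omega$. So $\Psi$ has odd degree at $\sigma$ and attains this value.
\end{proof}

\subsection{Proof of Lemma \ref{obs}}
\begin{proof}
By H4, the first-order balanced truncation is $G(\infty)+cb^T/(s+a)$ with $a>0$. The Lyapunov equations give $\|b\|^2=\|c\|^2=2a\sigma_1$, so $\|cb^T/a\|=2\sigma_1$. The error bound at $s=0$ yields
$$\|G(0)-G(\infty)\|\ge2\sigma_1-2(\sigma_2+\dots+\sigma_n)>0.$$
\end{proof}

\subsection{Proof of Lemma \ref{chain}}
\begin{proof}
We write the pair as a differential equation. After a feedback and a change of state coordinates, it has the Brunovsk\'y form
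$$\dot x_a=x_{a+1}\ \ (a\notin\{n_1,\dots,n_p\}),\qquad \dot x_{n_i}=(Vv)_i .$$
The space $\{x\mid Ax\in\im B\}$ is unchanged by feedback, and it is spanned by the vectors $e_{n_{i-1}+1}$. By hypothesis, $C$ is nonzero on one of them. List that chain first and put $c_a=Ce_a$.

In the coordinates $\tilde x_a=L_{i(a)}x_a$, the input and output matrices are those of (\ref{chainform}), and the state matrix is unchanged. A further feedback can set its rows $n_1,\dots,n_p$ arbitrarily. We give them the values of the corresponding rows of $J_D$.
\end{proof}

\subsection{Proof of Theorem \ref{ct}}
\begin{proof}
Clearly 2 implies 3. If 3 holds, Lemma~\ref{obs} gives $C(A+BK)^{-1}B\neq0$, which implies 1.

Assume 1 and fix $\sigma$, $\delta$ and $\cK$ as in Proposition~\ref{deg}. Apply Lemma~\ref{chain}, let $w^T\ne0$ be the last row of $V$, and put
$$N(s)=\sum_{a\le n_1}c_as^{a-1},\qquad \nu=\deg N<n_1 .$$
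Then $N(0)\neq0$. For $p=1$ the closed-loop transfer matrix is $wN/D$, and Proposition~\ref{deg} applies directly.

Let $p\ge2$. For $\rho\ge1$, choose $L_i=\rho^{n_i-\nu}\ell_i$ with
$$\ell_1=\rho^{\nu-n_1},\qquad \ell_i=\rho^{-1/2}\ \ (1<i<p),\qquad \ell_p=1 .$$
Solving $(sI-J_D)x=e_b$ by recursion shows that the entries of $(sI-J_D)^{-1}$ are
\begin{equation}\label{res}
R_{ab}(s)=\frac1{D(s)}\cdot\begin{cases}\ \ \sum_{j\ge b}d_js^{j+a-1-b},&a\le b,\\[1mm] -\sum_{j<b}d_js^{j+a-1-b},&a>b.\end{cases}
\end{equation}
Let $G$ be the transfer matrix of (\ref{chainform}). Column $q$ of $GV^{-1}$ is
\begin{equation}\label{col}
\sum_{a=1}^n c_a\,\frac{L_q}{L_{i(a)}}\,R_{a,n_q}.
\end{equation}
The terms with $q=p$ and $i(a)=1$ add up to $\rho^{n-\nu}N/D$. Hence
$$G=\rho^{n-\nu}\frac ND\,w^T+\Delta,$$
where $\Delta$ collects all other terms. The first summand has Hankel singular values $\Phi_{N_\rho}(D)$, where $N_\rho=\|w\|\rho^{n-\nu}N$.

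We show that $\|\Delta\|_\infty\lesssim\rho^{-1/2}$ whenever $\Phi_{N_\rho}(D)\in\cK$, with constants independent of $\rho$ and $D$. Then, for large $\rho$, H1 shows that $\Psi(D)=\sigma(G)$ satisfies the hypothesis of Proposition~\ref{deg} for $N_\rho$. This gives statement 2.

Lemma~\ref{est}.3 and $D(s)\ge s^n$ for $s>0$ give $1\lesssim\rho^{n-\nu}(1+r)^\nu r^{-n}$. Thus $r\lesssim\rho$, and
\begin{equation}\label{upper}
d_j\lesssim\rho^{n-j}.
\end{equation}
Apply Lemma~\ref{est}.2 at zero and at large real arguments. Since $D$ increases on $[0,\infty)$, we get $D(|s|)\gtrsim\rho^{n-\nu}(1+|s|)^\nu$. Use this for $|s|\le\rho$, and use $D(|s|)\ge|s|^n$ for $|s|\ge\rho$. With Lemma~\ref{est}.1 we obtain
\begin{equation}\label{lower}
\frac{|s|^l}{|D(s)|}\lesssim\rho^{\max(l,\nu)-n}\qquad(0\le l\le n,\ \re s\ge0).
\end{equation}
We deduce that
\begin{equation}\label{entry}
\|R_{ab}\|_\infty\lesssim\rho^{\max(a-1,\nu)-b}.
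\end{equation}
Indeed, for $a\le b$, (\ref{upper}) and (\ref{lower}) bound the $j$th term of (\ref{res}) by a constant times $\rho^{\max(a-1-b,\,\nu-j)}$, and $j\ge b$. For $a>b$ and $|s|\le\rho$, Lemma~\ref{est}.1 gives $d_j|s|^j\lesssim|D(s)|$, so the term is $\lesssim\rho^{a-1-b}$. For $a>b$ and $|s|\ge\rho$, it is $\lesssim\rho^{n-j}|s|^{j+a-1-b-n}\le\rho^{a-1-b}$, because the exponent of $|s|$ is negative.

By (\ref{entry}), the term of (\ref{col}) with index $a$ and $i=i(a)$ has norm
$$\lesssim\|c_a\|\,\frac{\ell_q}{\ell_i}\,\rho^{\max(a-1,\nu)-n_i}.$$
If $i\ge2$, the exponent is at most $-1$ and $\ell_q/\ell_i\le\rho^{1/2}$. If $i=1$ and $c_a\neq0$, then $a-1\le\nu$, so the bound equals $\|c_a\|\ell_q$. For $q<p$ we have $\ell_q\le\rho^{-1/2}$. Thus every term of $\Delta$ is $\lesssim\rho^{-1/2}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Statement 2 implies 3 on taking $R=\alpha^{-1}I$, and 3 clearly implies 4. If 4 holds for $G_KR$, then H2 and Lemma~\ref{obs} give $G_K(1)\ne G_K(-1)$. Lemma~\ref{dv} then yields 1.

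Assume 1. Replacing $(A_d,K)$ by $(-A_d,-K)$ preserves stability and both Gramians. By Lemma~\ref{dv}, we may therefore assume that $(A_d-I)x\in\im B_d$ and $Cx\neq0$ for some $x$. Apply Lemma~\ref{chain} to $(A_d-I,B_d,C)$ with all $L_i=1$. Let $w^T$ be the last row of $V$, and let $N$ be the nonzero constant $\|w\|c_1$. Fix $\sigma$, $\delta$ and $\cK$ as in Proposition~\ref{deg}.

For $D$ in the compact set $\Phi_N^{-1}(\cK)$ and $h>0$, let $K$ be the gain that belongs to the polynomial $h^nD(s/h)$. Multiply the state of (\ref{chainform}) by $\diag(1,h^{-1},\dots,h^{1-n})$. This shows that $(A_d+B_dK,B_d,C)$ is similar to
$$(I+hJ_D,\ h^{1-n}B_h,\ C_h),$$
where $B_h\to e_nw^T$ and $C_h\to c_1e_1^T$ as $h\to0$. For small $h$, the matrix $I+hJ_D$ is stable for all $D$ under consideration. Write the Gramians of $(I+hJ_D,B_h,C_h)$ as $P_h/h$ and $Q_h/h$. Then
\begin{align*}
J_DP_h+P_hJ_D^T+hJ_DP_hJ_D^T+B_hB_h^T&=0,\\
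J_D^TQ_h+Q_hJ_D+hJ_D^TQ_hJ_D+C_h^TC_h&=0 .
\end{align*}
At $h=0$ these linear equations are nonsingular. So $P_h$ and $Q_h$ converge, uniformly in $D$, to the continuous-time Gramians of $(J_D,e_nw^T,c_1e_1^T)$. This triple has transfer matrix $c_1w^T/D$. Consequently,
$$\Psi_h(D):=h^n\sigma(G_K)\longrightarrow\Phi_N(D)$$
uniformly on $\Phi_N^{-1}(\cK)$. By Proposition~\ref{deg}, $\Psi_h$ takes the value $\sigma$ for every sufficiently small $h$. This is statement 2, with $\alpha=h^{-n}$.
\end{proof}

\subsection{Proof of Corollary \ref{manifest}}
\begin{proof}
Repeat the preceding construction for $(A_d-I,B_d)$, with the chains in any order. The output matrix is now $\begin{bsmallmatrix}C_u+D_uK\\C\end{bsmallmatrix}$, and the feedthrough does not affect the Gramians. As $h\to0$, the gain converges uniformly to the gain $K_0$ of the polynomial $s^n$.

Let $x_0\ne0$ be the first basis vector of the chain coordinates, and put $u_0=(C_u+D_uK_0)x_0$. Then $C_h\to c_1e_1^T$ with $c_1=\begin{bsmallmatrix}u_0\\Cx_0\end{bsmallmatrix}$. Since $(A_d+B_dK_0)x_0=x_0$, we have $(E-A)x_0=Bu_0$. The rank hypothesis gives $c_1\ne0$, and the rest of the proof is unchanged.
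\end{proof}

\subsection{Proof of Theorem \ref{rate}}
\begin{proof}
Constants depend only on $N$, $n$ and $m$. Take $K$ and $G_a$ as in Problem~\ref{p2}, and put $\epsilon=\|G_K-G_a\|_\infty$.

We first show that $\epsilon\gtrsim1$. The monic polynomials $D$ of degree $n$ with all roots in the closed unit disc form a compact set. For each of them, the $n\times n$ block Hankel matrix of the Markov parameters of $N/D$ has rank equal to the McMillan degree. This rank is at least $n-n_s>m$. The matrix depends continuously on $D$, so its $(m+1)$st singular value has a positive lower bound. For stable $D$ it is a submatrix of the Hankel operator. By H1, $\epsilon\ge\sigma_{m+1}(G_K)\gtrsim1$.

Write $G_a=N_a/D_a$, with $D_a$ monic, stable and of degree at most $m$. By the maximum principle, $\|G_K-G_a\|\le\epsilon$ on $|z|\ge1$. On $|z|=2$ we have $\|G_K\|\lesssim1\lesssim\epsilon$ and $|D_a|\le3^m$. Hence $\|N_a\|\lesssim\epsilon$ on that circle, and therefore on $|z|\le2$. Put $r=2-\lambda$. Since $|D_a|\ge(1-\lambda)^m$ on $|z|=r$, we obtain
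\begin{equation}\label{circle}
\|G_K(z)\|\lesssim\epsilon\,(1-\lambda)^{-m}\qquad(|z|=r).
\end{equation}
Let $z_1,\dots,z_n$ be the roots of $D$, and define
$$\beta(z)=\prod_{i=1}^n\frac{r(z-z_i)}{r^2-\bar z_iz}.$$
Then $\beta G_K$ is analytic on $|z|\le r$, and $|\beta|=1$ on $|z|=r$. For $|z|=1$ we have $r^2-1\le3(1-\lambda)\le3|z-z_i|$, so
$$|r^2-\bar z_iz|\le r^2-1+|z-z_i|\le4|z-z_i| .$$
Thus $|\beta|\ge4^{-n}$ on the unit circle. The maximum principle and (\ref{circle}) give $\|G_K\|_\infty\lesssim\epsilon(1-\lambda)^{-m}$, which is the lower bound.

For the upper bound, Lemma~\ref{dv} provides $\zeta\in\{\pm1\}$ with $N(\zeta)\ne0$. For $\lambda\ge\frac12$, choose $D=(z-\zeta\lambda)^mz^{n-m}$ and let $G_a$ be the principal part of $G_K$ at $\zeta\lambda$. Then $G_K-G_a$ is the principal part at zero. Its coefficients are the first $n-m$ Taylor coefficients of $N(z)/(z-\zeta\lambda)^m$, which are bounded uniformly in $\lambda\in[\frac12,1)$. On the other hand, $\|G_K\|_\infty\ge\|N(\zeta)\|(1-\lambda)^{-m}$. Hence $\eta_m(\lambda)\lesssim(1-\lambda)^m$. For $\lambda<\frac12$, the choice $G_a=0$ gives $\eta_m(\lambda)\le1\le2^m(1-\lambda)^m$.
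\end{proof}

\end{document}
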